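# Tight Bounds for Stationary Points of the Expected-Rank Objective in Two-Sided Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that ranks employers for job candidates must account for the competition that its rankings create. Su and Joachims do so by maximizing a lower bound on the expected number of matches, in which each applicant's rank is replaced by its expectation. Their algorithm is guaranteed to find a stationary point of this bound. We determine how much welfare that guarantee secures. With $N$ candidates, $n\ge3$ employers and examination model $v(x)=1/x$, the worst-case ratio between optimal and stationary welfare is $\ln\min\{N,n/\ln n\}$, up to an additive constant. In the worst case over $N$, it is $\Theta(n^{\alpha(1-\alpha)})$ for $v(x)=x^{-\alpha}$ with $0<\alpha<1$, and $\Theta(\log n/\log\log n)$ for the DCG model. These orders cannot be improved by substituting any other fixed, positive, continuously differentiable function of the expected rank that decreases to zero. For $v(x)=1/x$, we also show that their algorithm, started from uniform rankings, can remain a factor $\Omega(\log n)$ behind the naive preference-based ranking. In the same model, there are local maxima at which every candidate would gain a factor $\Omega(\log n)$ if the platform ranked naively.

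## 1 Introduction

In job search and online dating, a recommendation succeeds only if the other side replies, and the other side has limited attention. Ranking by each candidate's own preferences can therefore crowd a few employers and waste applications. Su and Joachims [5] formalized this problem and proposed to optimize all rankings jointly. They bound the expected number of matches from below by Jensen's inequality, and they apply the quadratic transform of Shen and Yu [3] to find a stationary point of the bound. Su, Bayoumi and Joachims [4] optimize the same bound with the Frank–Wolfe method. It has since served as a benchmark for reciprocal recommendation [6, 7], and it performs well in experiments. The worst-case examples in [4, 5] concern the naive ranking. To our knowledge, the worst-case welfare of the optimized rankings has not been analyzed.

The bound is within a constant factor of the true welfare at every policy, but its derivatives can have the wrong sign. For example, let an employer reply to its $k$-th applicant with probability $1/k$. Suppose two candidates apply with certainty, and a third, who has priority over both, applies with probability $p$. The expected number of matches is $3/2+p/3$. The bound is $p+\frac1{1+p}+\frac1{2+p}$, which has slope $-1/4$ at $p=0$. An optimizer that follows this slope hides the employer from the candidate whom the employer wants most.

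In this work, we measure the worst-case cost of this effect. The closest earlier result is due to Hassani, Soltanolkotabi and Karbasi [1]: every stationary point of a nonnegative monotone DR-submodular function on a convex set attains at least half of the maximum. This applies to the true welfare, but not to the bound, which is not monotone. Our upper bounds start from the same first-order comparison as theirs, which also underlies Vetta's analysis of equilibria [8]. The new step is to control the candidates whose derivatives are too small.

We make four contributions. First, for $v(x)=1/x$ we determine the worst-case ratio of a stationary point up to an additive constant (Theorem 4). Second, we determine its order for the other standard examination models, and we show that no other smooth, vanishing discount of the expected rank improves that order (Theorems 5 and 6). This includes Poisson approximations of the kind used in a related model in [2]. Third, we show that for $v(x)=1/x$ a logarithmic loss occurs from the uniform initialization, both for the quadratic transform and for Frank–Wolfe with a first step bounded away from zero (Theorem 7). Fourth, we show in the same model that a logarithmic loss can fall on all candidates at once (Theorem 8).

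## 2 Problem Formulation

We use the model of [5]. There are $N$ candidates $c\in\mathcal C$ and $n$ employers $j\in\mathcal J$, with preferences $r(c,j),r(j,c)\in[0,1]$. Both sides have the same examination model $v:[1,\infty)\to(0,1]$. Throughout, $v$ is continuously differentiable and strictly convex, with $v(1)=1$ and $v(x)\to0$. Examples are $x^{-\alpha}$, $e^{1-x}$ and the DCG model $1/\log_2(1+x)$. We write
$$f(s)=v(1+s),\qquad W(s)=\int_0^s f(y)\,dy,\qquad V(s)=\int_0^s v(\lceil y\rceil)\,dy .$$
Both $W$ and $V$ are increasing and concave, $W\le V$, and $V(k)=v(1)+\dots+v(k)$ for integers $k$.

A policy $\mathbf P$ gives each candidate a random ranking of all employers, described by a doubly stochastic matrix $P^c$. The *exposure* of $j$ to $c$ is $x_{cj}=\sum_kP^c_{jk}v(k)\in[v(n),1]$. Candidate $c$ applies to $j$ with probability $p_{cj}=r(c,j)x_{cj}$, independently of the other candidates. The *naive* policy sorts each candidate's ranking by $r(c,\cdot)$.

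Employer $j$ has a priority order that sorts the candidates by $r(j,\cdot)$, with ties broken in a fixed way. If $c$ has rank $R_{jc}$ among the applicants, then $j$ replies with probability $r(j,c)v(R_{jc})$. Utilities and social welfare are
$$U_c(\mathbf P)=\sum_j r(j,c)\,p_{cj}\,\mathbb E[v(R_{jc})],\qquad \mathbf{SW}(\mathbf P)=\sum_cU_c(\mathbf P),$$
and $\mathrm{OPT}=\max_{\mathbf P}\mathbf{SW}(\mathbf P)$. Let $S_{cj}$ be the sum of $p_{kj}$ over the candidates $k$ who precede $c$ at $j$. Then $\mathbb E[R_{jc}]=1+S_{cj}$, and the objective $\mathbf{SW}_{lower}$ of [5] is
$$L(\mathbf P)=\sum_{c,j}r(j,c)\,p_{cj}\,f(S_{cj}).\tag{1}$$

Let $g_{cj}=\partial L/\partial p_{cj}$ at $\mathbf P$. The policy is *stationary* if its matrix $p$ maximizes $\langle g,p'\rangle$ over the polytope of feasible matrices $p'$. We study
$$\rho_v(N,n)=\sup\frac{\mathrm{OPT}}{\mathbf{SW}(\mathbf P)},\qquad \rho_v(n)=\sup_N\rho_v(N,n),$$
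where the first supremum is over markets with $\mathrm{OPT}>0$ and their stationary policies.

We call $\mathbf P$ a *trap* if $p$ is the unique maximizer of $\langle g,\cdot\rangle$. On a polytope this gives $\langle g,p'-p\rangle\le-\epsilon\|p'-p\|$ for some $\epsilon>0$. Hence a trap is a local maximum of $L$, and it is strict in the variables $p$. We will use the following sufficient condition.

**(T)** Each candidate $c$ has $r(c,j)>0$ for at most two employers. At most one of them has $g_{cj}>0$ and is ranked first, at most one has $g_{cj}<0$ and is ranked last, and none has $g_{cj}=0$.

Two algorithms have been proposed for (1). For $v(x)=1/x$, the *quadratic transform* [5] computes $y_{cj}=\sqrt{r(j,c)p_{cj}}/(1+S_{cj})$ at the current policy. Holding $y$ fixed, it then moves to a policy that maximizes
$$\sum_{c,j}\Big(2y_{cj}\sqrt{r(j,c)p_{cj}}-y_{cj}^2(1+S_{cj})\Big).\tag{2}$$
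*Frank–Wolfe* [4] moves a fraction $\eta_t\in[0,1]$ of the way to a maximizer of $\langle g,\cdot\rangle$. It starts at the *uniform* policy, whose entries all equal $1/n$.

## 3 Stationary rankings in two-sided markets

We analyze one employer $j$ at a time. Number the candidates in its priority order, drop the index $j$, and put $w_i=r(j,i)$. Then $S_i=\sum_{k<i}p_k$ and
$$g_i=w_if(S_i)-\sum_{k>i}w_kp_k|f'(S_k)|.\tag{3}$$
The *load* of a set of candidates is the sum of their $p_i$. For $t\ge0$, the set $A_t=\{i:w_i>t\}$ is a prefix of the priority order. Let $s(t)$ be its load and $X_t$ its number of applicants, and let $\ell(t)=\sum_{i\in A_t}p_if(S_i)$. Since $w_i=\int_0^\infty\mathbf 1[i\in A_t]\,dt$, the employer's contributions to the two objectives are
$$\mathbf{SW}_j=\int_0^\infty\mathbb E[V(X_t)]\,dt,\qquad L_j=\int_0^\infty\ell(t)\,dt.\tag{4}$$
We also put $I_j=\int_0^\infty W(s(t))\,dt$ and $I=\sum_jI_j$. A star marks quantities that belong to a second policy $\mathbf P^*$.

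**Lemma 1.** *For every policy, $I_j\le L_j\le\mathbf{SW}_j\le(1+1/v(2))\,I_j$.*

*Proof.* Since $f$ decreases, $\ell(t)\ge W(s(t))$. The second inequality is Jensen's, as in [5]. For the third, concavity gives $\mathbb E[V(X_t)]\le V(s(t))$. The difference $V(s)-W(s)$ is at most $s$, and also at most $\sum_k(v(k)-v(k+1))=1$. Finally, $\min\{s,1\}\le W(s)/v(2)$. □

A global maximizer of $L$ is therefore a constant-factor approximation. Moreover, (4) expresses $\mathbf{SW}$ as a nonnegative combination of multilinear extensions of monotone submodular functions. By [1], its own stationary points attain $\mathrm{OPT}/2$. The unbounded losses below thus require both the substitution of $L$ for $\mathbf{SW}$ and local optimization.

**Lemma 2.** *If $\mathbf P$ is stationary, then $\sum_{c,j}p^*_{cj}\,g_{cj}^+\le L(\mathbf P)$ for every policy $\mathbf P^*$, where $g^+=\max\{g,0\}$.*

*Proof.* The matrix $P^c$ maximizes $\sum_jr(c,j)g_{cj}x_{cj}$. As $v$ is strictly decreasing, $P^c$ is a mixture of rankings that sort the employers by $r(c,j)g_{cj}$. These rankings also sort by $r(c,j)g^+_{cj}$, so $\sum_jp^*_{cj}g^+_{cj}\le\sum_jp_{cj}g^+_{cj}$. Now use $g^+_{cj}\le r(j,c)f(S_{cj})$ and sum over $c$. □

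Our examples use two kinds of employers. An *idle* employer has $r(c,j)=0$ for all $c$. A *simple* employer has $r(j,c)=w>0$ for all $c$, and we call $w$ its weight. Its candidates with $r(c,j)>0$ are divided into *visitors* and *locals*, with all visitors ahead of all locals in priority. The sign conditions below are strict, so they survive a small perturbation of $r(j,\cdot)$ that removes the ties.

**Lemma 3.** *Suppose the locals of a simple employer apply with probabilities $q_1\ge q_2\ge\cdots$, in priority order. Let $T$ be their load and $a$ the load of the visitors.*

*(i) Every local has $g>0$.*

*(ii) For each $\eta\in(0,1]$ there are $T_\eta,a_\eta>0$ such that every visitor has $g<0$ whenever $q_1\ge\eta$, $T\ge T_\eta$ and $a\le a_\eta$. For $v(x)=1/x$, we may take $T_\eta=4/\eta^2$ and $a_\eta=\eta^2/12$.*

*Proof.* Let $k$ index the locals. Convexity gives $q_k|f'(S_k)|\le q_{k-1}|f'(S_k)|\le f(S_{k-1})-f(S_k)$ for $k\ge2$. Telescoping in (3) proves (i).

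For (ii), use $q_k|f'(S_k)|\ge f(S_k)-f(S_k+q_k)$ for $k\ge2$. Since $q|f'(a)|+f(a+q)$ is nondecreasing in $q$, a visitor has
$$g/w\le1-\big(\eta|f'(a)|+f(a+\eta)\big)+f(T).$$
At $a=0$ the bracket exceeds $1$ by strict convexity. Continuity and $f(T)\to0$ give the claim. For $v(x)=1/x$ and the stated constants, the bracket is at least $(1+\eta^2/2)/(1+a)^2>1+\eta^2/4$, while $f(T)<\eta^2/4$. □

We can now state the main theorem.

**Theorem 4.** *Let $v(x)=1/x$, $n\ge3$, $N\ge1$ and $m=\min\{N,n/\ln n\}$. Then*
$$\ln m-4\ \le\ \rho_v(N,n)\ \le\ \ln m+23 .$$
*If $m>e^4$, the lower bound is witnessed by a trap in a market where the naive policy is optimal.*

In particular, $\rho_v(n,n)=\ln n-\ln\ln n+O(1)$.

*Proof of the lower bound.* We may assume $m>e^4$, which forces $\ln n>5.5$. Put $M=\lfloor m/2\rfloor$ and $a=M/n\le1/(2\ln n)<1/11$. Take one simple employer of weight $1$, and let the others be idle. It has $M$ visitors with $r(c,j)=1$, and two locals with $r(c,j)=1$ and $r(c,j)=11a$. Any remaining candidates have $r(c,j)=0$.

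In $\mathbf P$, the locals see this employer first and the visitors see it last. The locals have $g>0$ by Lemma 3(i). For visitor $i$, the later visitors contribute at least $f(S_{i+1})-f(a)$ to the sum in (3). Hence
$$g_i\le\frac1n+\frac1{1+a}-\frac1{(1+a)^2}-\frac{11a}{(2+a)^2}\le2a-\frac{11a}5<0,$$
and $\mathbf P$ is a trap by (T).

One candidate applies with certainty and the rest have load $12a$, so $\mathbf{SW}(\mathbf P)\le1+6a$. The naive policy maximizes every application probability. By (4) it is optimal, with welfare at least $V(M+1)\ge\ln(m/2)$. The ratio is at least $(1-6a)\ln(m/2)\ge\ln m-\ln2-3$.

*Proof of the upper bound.* Let $\mathbf P$ be stationary and $\mathbf P^*$ optimal, and fix an employer. We find a threshold above which the derivatives control the welfare of $\mathbf P^*$, and we bound the remaining welfare directly. Define
$$b_i(t)=(1+S_i)\sum_{k\in A_t,\,k>i}\frac{p_k}{(1+S_k)^2},\qquad\text{so that}\qquad(1+S_i)g_i=w_i-\int_0^{w_i}b_i(t)\,dt .$$
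Let $\sigma(t)=s(t)-\max_{k\in A_t}p_k$, with $\sigma(t)=0$ if $A_t$ is empty. Let $z(t)=\min\{\sigma(t),1\}$. Both functions are nonincreasing.

*Step 1: bounds on $b_i$.* We claim that
$$b_i(t)\le\ell(t)\le s(t),\qquad b_i(t)\le2,\qquad b_i(t)\le\ell(t)-\frac{z(t)}{36}\ \text{ if }s(t)\ge\tfrac12.\tag{5}$$
The first bound is immediate. The second follows by telescoping, because $p_k/(1+S_k)^2\le2(f(S_k)-f(S_{k+1}))$. For the third, write
$$\ell(t)-b_i(t)=\sum_{k\in A_t,\,k\le i}\frac{p_k}{1+S_k}+\sum_{k\in A_t,\,k>i}\frac{p_k(S_k-S_i)}{(1+S_k)^2}.$$
Keep only the terms in $A'=\{k\in A_t:S_k<2\}$, a prefix with load $s'<3$. A term of the first sum is at least $p_k/3\ge p_ks'/9$. A term of the second is at least $\frac19p_k\sum_{i<l<k}p_l$. Therefore
$$\ell(t)-b_i(t)\ge\frac19\sum_{k<l\text{ in }A'}p_kp_l\ge\frac{s'(s'-\max_{A'}p_k)}{18}.$$
If $A'=A_t$, this is at least $\sigma(t)/36$. Otherwise $s'\ge2$, and it is at least $1/9$. This proves (5).

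*Step 2: the threshold.* Write $\{t:s(t)\ge1/2\}=[0,t_0)$, and set
$$Z=\int_0^{t_0}z(t)\,dt,\qquad\tau=\min\{L_j-Z/36,\ 3t_0\}.$$
Since $Z\le t_0\le L_j/\ln(3/2)$, we have $L_j-Z/36\ge L_j/2$. Consider a candidate with $w_i>\tau$.

If $\tau=L_j-Z/36$, then (5) gives $(1+S_i)g_i\ge w_i-\tau$. Also $2w_i>L_j\ge w_i\ln(1+S_i)$, so $1+S_i\le e^2$.

If $\tau=3t_0$, then (5) gives $(1+S_i)g_i\ge w_i-2t_0-(w_i-t_0)/2=(w_i-\tau)/2$. Also $S_i\le s(t_0)<1/2$.

As $2e^2<15$, every candidate satisfies $(w_i-\tau)^+\le15g_i^+$. In (4), use $V(k)\le1+\ln(1+k)$ and Jensen's inequality for $t<\tau$. Use $V(k)\le k$ for $t\ge\tau$, where $\int_\tau^\infty s^*(t)\,dt=\sum_ip_i^*(w_i-\tau)^+$. This gives
$$\mathbf{SW}_j(\mathbf P^*)\le\int_0^\tau\big(1+\ln(1+s^*(t))\big)\,dt+15\sum_ip_i^*g_i^+.\tag{6}$$

*Step 3: the integral in (6).* Since $s^*\le N$ and $\tau\le L_j$, the integral is at most $(\ln N+2)L_j$.

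For a second bound, put $\nu=n/\ln n$, so that $\nu\ge2$ and $\ln n\le2\ln\nu$. From $p_i^*\le\min\{1,np_i\}$ we get
$$1+s^*\le2+n\sigma\le\nu(1+\sigma\ln n)\le\nu(1+\sigma)(1+z\ln n).$$
The inequality $\ln(1+y)\le\ln216+y/216$ then gives
$$1+\ln(1+s^*)\le(1+z/108)\ln\nu+1+\ln216+\ln(1+s).$$
Because $z$ is nonincreasing and $\tau\le3t_0$, we have $\int_0^\tau z\le3Z$. The integral in (6) is therefore at most
$$(\tau+Z/36)\ln\nu+(1+\ln216)\tau+I_j\le(\ln\nu+8)L_j .$$
Summing (6) over employers and applying Lemmas 2 and 1 yields $\mathrm{OPT}\le(\ln m+23)L(\mathbf P)\le(\ln m+23)\mathbf{SW}(\mathbf P)$. □

**Other functions of the expected rank.** One might hope to remove the traps by estimating $\mathbb E[v(R_{jc})]$ more accurately from $S_{cj}$. For $v(x)=1/x$, a natural choice is the Poisson value $(1-e^{-S})/S$. Let $L_\varphi$ denote (1) with a function $\varphi$ in place of $f$, and define its traps in the same way. The next result shows that such a change cannot improve the order of the loss. It and the remaining theorems are proved in the Appendix.

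**Theorem 5.** *Fix a continuously differentiable, nonincreasing $\varphi:[0,\infty)\to(0,\infty)$ with $\varphi(s)\to0$. For all large $n$, there is a market with $n$ employers and $O(1/v(n))$ candidates in which the naive policy is optimal and $L_\varphi$ has a trap $\mathbf P$ with*
$$\mathrm{OPT}/\mathbf{SW}(\mathbf P)=\Omega\big(V(1/v(n))\big).$$
*The implied constants depend only on $\varphi$.*

For the original objective, this order is exact under a growth condition that the standard examination models satisfy.

**Theorem 6.** *Suppose there is a constant $C$ such that*
$$W\big(K\min\{s,1/f(s)\}\big)\le C\,W(K)\,W(s)\qquad\text{for all }K,s\ge1.\tag{7}$$
*Then $\rho_v(n)=\Theta(V(1/v(n)))$, with constants depending on $v$. In particular:*

| Examination model | $\rho_v(n)$ |
|---|---|
| $\sum_kv(k)<\infty$ | $\Theta(1)$ |
| $1/x$ | $\Theta(\log n)$ |
| $x^{-\alpha}$, $0<\alpha<1$ | $\Theta(n^{\alpha(1-\alpha)})$ |
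| $1/\log_2(1+x)$ | $\Theta(\log n/\log\log n)$ |

Together, Theorems 5 and 6 give a dichotomy for every $v$ in our class: stationarity guarantees a constant fraction of the optimum if and only if $\sum_kv(k)<\infty$.

**Sub-optimality of the algorithms.** Poor local maxima would matter less if the algorithms avoided them from a neutral start. The next theorem shows that they can be far from optimal at every iteration.

**Theorem 7.** *Fix $\eta\in(0,1]$ and $v$ with $\sum_kv(k)=\infty$. For all large $n$, there is a market with $n$ employers and at most $n$ candidates with the following property. Run Frank–Wolfe on $L$ from the uniform policy, with first step at least $\eta$ and arbitrary later steps. Then every iterate $\mathbf P_t$ satisfies*
$$\mathbf{SW}(\mathbf P^{naive})\ge\Gamma_n\,\mathbf{SW}(\mathbf P_t),\qquad\text{where }\Gamma_n\to\infty .$$
*For $v(x)=x^{-\alpha}$ with $0<\alpha<1$, we may take $\Gamma_n=\Omega(n^{\alpha^3(1-\alpha)/6})$. For $v(x)=1/x$, we may take $\Gamma_n=\Omega(\log n)$, and the conclusion also holds for the quadratic transform started from the uniform policy. The constants depend on $\eta$ and $v$.*

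## 4 Social Welfare vs. Individual Utility

In the example of Theorem 4, the first local is better off in the trap than under the naive policy. This might suggest that a large welfare loss always protects somebody. In fact, the loss can be shared by all candidates.

**Theorem 8.** *Let $v(x)=1/x$. For all large $n$, there is a market with $n$ employers and at most $n$ candidates, and a trap $\mathbf P$, such that*
$$U_c(\mathbf P^{naive})\ge\Omega(\log n)\cdot U_c(\mathbf P)>0\qquad\text{for every candidate }c.$$
*The implied constant is absolute.*

The order is optimal. By Theorem 4, no policy multiplies all utilities of a stationary policy by more than $\ln n+23$.

In the construction, every candidate is a local at one employer and a visitor at another. The difficulty is that the gains of visitors are spread over $\Theta(\log n)$ scales, whereas Lemma 3 needs one local with a large application probability at each employer. We spread the employers' weights over many scales and make this probability smaller at the heavier employers.

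**Constraints with an additive tolerance.** Su and Joachims [5] propose two constraints to protect individuals. For each pair $(c,j)$, the first limits the loss relative to the naive policy to $\epsilon$. The second limits the gain from a unilateral return to the naive ranking to $\epsilon$. Both quantities are at most $r(j,c)$. If we multiply all $r(j,c)$ by $\min\{\epsilon,1\}$, every policy satisfies both constraints, and the traps, iterates and ratios are unchanged. Hence no tolerance $\epsilon>0$ removes our lower bounds for $v(x)=1/x$.

## 5 A Numerical Example

Theorems 7 and 8 are asymptotic, but poor traps already exist at the market sizes simulated in [5]. Let $v(x)=1/x$ and $n=50$. Take one simple employer of weight $1$ with 13 visitors and 2 locals, all with $r(c,j)=1$. Let the other employers be idle.

Show this employer first to the locals and last to the visitors, whose load is then $0.26$. As in the proof of Theorem 4, each visitor has
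$$g\le0.02+\frac1{1.26}-\frac1{1.26^2}-\frac1{2.26^2}<-0.01 .$$
The policy is therefore a trap. Its welfare is at most $1.5+0.26/3<1.59$, while the naive policy obtains $V(15)>3.31$. This local maximum of $L$ is worse than every stationary point of the true welfare.

## 6 Discussion and Future work

The expected-rank objective approximates welfare within a constant factor, but its stationary points do so only when the examination probabilities are summable. We have determined their worst-case loss for the standard examination models. These results are consistent with the good performance reported in experiments. They do give a reason to prefer optimizing the exact welfare, as in the DirectSW benchmark of [6], because its stationary points lose at most a factor of two.

Several questions remain. (1) Theorem 7 does not determine the leading constant from the uniform start for $v(x)=1/x$, or the exponent for power laws. It also does not cover a first Frank–Wolfe step that tends to zero with $n$. (2) It would be useful to know how often traps occur under estimated or random preferences. (3) The scaling argument in Section 4 does not apply to constraints with a relative tolerance, whose effect on stationary points is open.

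## References

[1] Hamed Hassani, Mahdi Soltanolkotabi, and Amin Karbasi. Gradient methods for submodular maximization. In *Advances in Neural Information Processing Systems*, 2017. arXiv:1708.03949.

[2] Kazuki Sekiya, Suguru Otani, Yuki Komatsu, Sachio Ohkawa, and Shunya Noda. Integrating predictive models into two-sided recommendations: A matching-theoretic approach. arXiv:2602.19689, 2026.

[3] Kaiming Shen and Wei Yu. Fractional programming for communication systems—Part I: Power control and beamforming. *IEEE Transactions on Signal Processing*, 66(10):2616–2630, 2018.

[4] Yi Su, Magd Bayoumi, and Thorsten Joachims. Optimizing rankings for recommendation in matching markets. In *Proceedings of the ACM Web Conference*, 2022. arXiv:2106.01941.

[5] Yi Su and Thorsten Joachims. Rankings for two-sided market platforms. Preprint.

[6] Yoji Tomita. MODE: Mutual optimality in direct effects of reciprocal recommendations in matching markets. In *ACM Conference on Recommender Systems*, 2026. arXiv:2608.01731.

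[7] Yoji Tomita, Riku Togashi, Yuriko Hashizume, and Naoto Ohsaka. Fast and examination-agnostic reciprocal recommendation in matching markets. In *ACM Conference on Recommender Systems*, 2023. arXiv:2306.09060.

[8] Adrian Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In *IEEE Symposium on Foundations of Computer Science*, 2002.

## 7 Appendix

This Appendix proves Theorems 5–8. In all constructions, unspecified preferences are zero.

**Proof of Theorem 5.** We first show that some $a>0$ satisfies
$$\Delta:=|\varphi'(a)|-\big(\varphi(a)-\varphi(a+1)\big)>0 .$$
Otherwise $|\varphi'(a)|\le\int_a^{a+1}|\varphi'|$ for all $a>0$, and so $\varphi'(a)\to0$. Choose $a_0>0$ with $\varphi'(a_0)\ne0$. Then $|\varphi'|$ has a largest maximizer on $[a_0,\infty)$, and the assumed inequality fails there.

Fix such an $a$, and choose $b>0$ so that $T=a+1+b$ satisfies $\varphi(T)<\Delta$. Take one simple employer of weight $1$ and $n-1$ idle employers. In priority order, the candidates are:

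- $M=\lceil a/v(n)\rceil$ visitors with $r(c,j)=a/(Mv(n))$, which lies in $[1/2,1]$ for large $n$;
- one local with $r(c,j)=1$;
- $B\ge b$ further locals with $r(c,j)=b/B$.

In $\mathbf P$, the visitors see the employer last and the locals see it first. The three groups have loads $a$, $1$ and $b$.

The derivative of $L_\varphi$ is $g_i=\varphi(S_i)+\sum_{k>i}p_k\varphi'(S_k)$. The sums over the first and third groups are Riemann sums of $\varphi'$, which is uniformly continuous on $[0,T]$. As $\max\{a/M,b/B\}\to0$, we therefore have, uniformly in $i$,
$$g_i\to\begin{cases}\varphi(T)-\Delta<0&\text{for visitors,}\\ \varphi(T)+\varphi(a)-\varphi(a+1)>0&\text{for the first local,}\\ \varphi(T)>0&\text{for the other locals.}\end{cases}$$
Fix $B$ large enough, depending only on $\varphi$. By (T), $\mathbf P$ is a trap for all large $n$. Its welfare is at most the total load $T$.

The naive policy is optimal by (4). Under it, the number $X$ of visitors who apply has mean at least $M/2$. Concavity gives $V(X)\ge XV(M)/M$, and so
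$$\mathrm{OPT}\ge V(M)/2\ge\tfrac12\min\{a,1\}\,V(1/v(n)).\qquad\square$$

**Proof of Theorem 6.** The lower bound is Theorem 5 with $\varphi=f$. For the upper bound, let $\mathbf P$ be stationary and $\mathbf P^*$ optimal. Put $K=1/v(n)$, so that $p^*\le Kp$, and fix an employer.

By (3), $g_i=\int_0^{w_i}\gamma_i(t)\,dt$, where $\gamma_i(t)=f(S_i)-\sum_{k\in A_t,\,k>i}p_k|f'(S_k)|$. For $k\in A_t$, convexity gives
$$p_k|f'(S_k)|\le f(S_k)-f(S_{k+1})+\min\{1,s(t)\}\big(|f'(S_k)|-|f'(S_{k+1})|\big).$$
Telescoping, we obtain for $t<w_i$
$$\gamma_i(t)\ge f(s(t))-\min\{1,s(t)\}\,|f'(S_i)|.\tag{8}$$

Call $i$ *distorted at load $s$* if $2\min\{1,s\}|f'(S_i)|>f(s)$. This property persists as $s$ increases. Hence the values of $t$ for which $i$ is distorted at $s(t)$ form an interval $[0,\tau_i)$. Put
$$\kappa=1+\max\{1,\,2|f'(0)|/f(1)\}.$$
For $\tau_i\le t<w_i$, (8) gives
$$\gamma_i(t)\ge f(s(t))/2\ge|f'(S_i)|/(\kappa-1).$$
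The last step uses the definition of distortion if $s(t)\ge1$, and $f(s(t))\ge f(1)$ otherwise. For all $t<w_i$ we also have $\gamma_i(t)\ge-|f'(S_i)|$. So if $w_i>\kappa\tau_i$, the integral of $\gamma_i$ over $[0,\kappa\tau_i]$ is nonnegative, and
$$g_i\ge\frac12\int_{\kappa\tau_i}^{w_i}f(s(t))\,dt.\tag{9}$$

Split $A_t$ into $Q_t=\{i\in A_t:t<\kappa\tau_i\}$ and its complement. Let $y_1(t)$ and $y_2(t)$ be their respective loads under $\mathbf P^*$. Concavity gives $W(y_2)\le W(s)+f(s)y_2$. By (9),
$$\int_0^\infty W(y_2(t))\,dt\le I_j+2\sum_ip_i^*g_i^+.\tag{10}$$

The members of $Q_t$ are distorted at the load $\bar s=s(t/\kappa)\ge s(t)$. Suppose $Q_t$ is nonempty. The definition of distortion then implies $\bar s\ge1/(\kappa-1)$. The last member $i$ of $Q_t$ satisfies $S_i|f'(S_i)|\le f(0)-f(S_i)\le1$, so $S_i\le2/f(\bar s)$. The load of $Q_t$ under $\mathbf P$ is thus at most $\min\{\bar s,3/f(\bar s)\}$. Applying (7) at $\max\{\bar s,1\}$ and using concavity gives
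$$W(y_1(t))\le3C\,W(K)\,W(\max\{\bar s,1\})\le3C\kappa\,W(K)\,W(s(t/\kappa)).$$
The final bound also holds when $Q_t$ is empty. Its integral over $t$ is $3C\kappa^2W(K)I_j$.

Since $W(s^*)\le W(y_1)+W(y_2)$, inequality (10) and Lemma 2 give
$$I(\mathbf P^*)\le\big(3C\kappa^2W(K)+1\big)I(\mathbf P)+2L(\mathbf P).$$
Lemma 1 now yields $\mathrm{OPT}=O(V(K))\,\mathbf{SW}(\mathbf P)$.

It remains to check (7) for the models in the table.

- If $\sum_kv(k)<\infty$, then $W$ lies between two positive constants on $[1,\infty)$.
- For $1/x$, we have $W(Ks)\le W(K)+W(s)$, and both terms are at least $\ln2$.
- For $x^{-\alpha}$ with $\alpha<1$, we have $W(x)=\Theta(x^{1-\alpha})$ on $[1,\infty)$.
- For DCG, $W(K/f(s))\le W(K)/f(s)$. Moreover, $1/f(s)=\log_2(2+s)=O(W(s))$, because $W(s)=\Theta(s/\log(2+s))$.

The table follows from these estimates and $V=\Theta(W)$. □

**Proof of Theorem 7.** The idea is to draw the visitors to other employers for one step. After that step, the locals keep them away permanently.

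*The market.* Let $B=\lceil T_\eta/\eta\rceil$. There are $G$ *targets*, $D$ *decoys* and $n-G-D$ idle employers. Each target is simple with weight $1/8$. It has its own $M$ visitors and $B$ locals, all with preference $1$ for it. Every visitor has preference $1/2$ for every decoy, and decoys have $r(j,c)=1$.

Let $u=V(n)/n$ be the uniform exposure, and put $\xi=V(D)/D\ge\max\{u,v(D)\}$ and $\delta=GMu$. We require
$$M\xi\le a_\eta,\qquad DV(GM)\le G,\qquad\delta\le\frac1{4|f'(0)|},\qquad G(M+B)+2D\le n.\tag{11}$$

We prove the following invariant for all iterates after the initial one. All locals have the same exposure $q\ge\eta$ to their targets, and every visitor has exposure at most $\xi$ to her target. Whenever the invariant holds, Lemma 3 gives $g>0$ for locals and $g<0$ for visitors at the targets.

*Frank–Wolfe.* At the uniform policy, locals have $g>0$ by Lemma 3(i). The linear maximizer therefore ranks their targets first. For a visitor, the derivative with respect to exposure is at most $1/8$ at her target. At each decoy it is at least $\frac12(f(\delta)-\delta|f'(0)|)\ge\frac14$. The maximizer ranks her target below all $D$ decoys, so the invariant holds after the first step.

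At later steps, the maximizer again ranks the targets of locals first. It ranks the target of each visitor below at least $D$ idle employers. The invariant is preserved under convex combinations, so it holds at every later step.

*Welfare.* Under the invariant, and also at the uniform policy, each target contributes at most $(B+a_\eta)/8$. Each decoy contributes at most $V(GM)$. By (11), the welfare is $O(G)$. The naive policy shows each candidate her target first and obtains at least $GV(M)/8$. Hence $\Gamma_n=\Omega(V(M))$.

*Parameters.* Since $V(x)/x\to0$, we can satisfy (11) for any $M$ by choosing first $D$, then $G$, and then any sufficiently large $n$. Letting $M$ grow slowly with $n$ gives $\Gamma_n\to\infty$.

For $x^{-\alpha}$, put $\theta=\alpha^3/6$ and take $M=\lceil n^{\theta}\rceil$, $D=\lceil n^{2\theta/\alpha}\rceil$ and $G=\lceil n^{4\theta/\alpha^2}\rceil$. For $1/x$, take $M=\lceil n^{1/7}\rceil$, $D=\lceil n^{2/7}\rceil$ and $G=\lceil n^{3/7}\rceil$. Both choices satisfy (11) for large $n$ and give the stated rates. In the second case $u/\xi\ge D/n$, so
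$$\delta=O(n^{-3/7}\log n)=o\big(\sqrt{u/\xi}\big).\tag{12}$$

*The quadratic transform.* Let $v(x)=1/x$, and let bars denote current values. Put $\lambda_{cj}=r(j,c)/(1+\bar S_{cj})$ and $\mu_{cj}=\lambda_{cj}-\bar g_{cj}\ge0$. Up to an additive constant, (2) equals
$$\sum_{c,j}r(c,j)\big(2\lambda_{cj}\sqrt{\bar x_{cj}x_{cj}}-\mu_{cj}x_{cj}\big).$$
This separates over candidates. Its derivative in $x_{cj}$ is $r(c,j)\big(\lambda_{cj}\sqrt{\bar x_{cj}/x_{cj}}-\mu_{cj}\big)$.

For a local at the first step, the derivative at her target is at least $\sqrt u/16-Bu/8>0$ for large $n$. Her exposure therefore becomes $1$. At later steps the derivative is at least $\bar g_{cj}>0$, so the exposure stays at $1$.

Suppose a visitor's new exposure to her target exceeds $\xi$. Any $D$ employers have total exposure at most $V(D)$, so one of them has exposure at most $\xi$. We can transfer a little exposure from the target to such an employer, by mixing $P^c$ with the matrix that swaps their two rows.

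At the first step, choose a decoy with exposure at most $\xi$. Its derivative is at least $\frac14\sqrt{u/\xi}-\delta/2$, while the target's is at most $\frac18\sqrt{u/\xi}$. By (12), the transfer increases (2).

At later steps, choose an idle employer with exposure at most $\xi$. Its derivative is zero. The target's derivative is at most $\bar g_{cj}<0$, because $x_{cj}>\xi\ge\bar x_{cj}$. Again the transfer increases (2).

Both cases contradict the optimality of the step. The invariant therefore holds, and the welfare bound follows as before. □

**Proof of Theorem 8.** Let $H=\lfloor\frac13\log_2n\rfloor$. The market consists of two identical *regions*, together with idle employers.

*Locals.* For each $h=1,\dots,H$, a region has $h^22^h$ simple employers of *class* $h$ and weight $2^{-h}$. Put $T_h=\lceil4H^2/h^2\rceil\le5H^2/h^2$. Each employer of class $h$ has its own locals, in the following priority order:

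- one *head*, with $r(c,j)=h/H$;
- for each $k=H+1,\dots,2H$ in turn, $T_h2^{k-h}$ locals of *scale* $k$, with $r(c,j)=2^{h-k}/H$.

These preferences are nonincreasing, and those after the head sum to $T_h$. There are no other candidates. We call the employer at which $c$ is a local her *home*.

A region has at most $5H^32^k$ candidates of scale $k$. Hence $N=O(H^34^H)=O(n^{2/3}\log^3n)$. The number of non-idle employers is $O(H^22^H)$, so both counts are below $n$ for large $n$.

Define the *demand* of $c$ as $d_c=H\,r(c,j)\,r(j,c)$, where $j$ is her home. It equals $h2^{-h}$ for a head of class $h$, and $2^{-k}$ for a candidate of scale $k$.

*Visitors.* An employer of weight $w$ offers *slots* $i=1,2,\dots$ of value $w/i$. We claim that the candidates of one region can be assigned distinct slots in the other region, so that $c$ receives a slot of value at least $d_c/576$. We assign slots greedily in decreasing order of demand. It suffices to show, for each demand $d$, that there are at least as many slots of value at least $d/576$ as there are candidates of demand at least $d$.

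Let $\bar h$ be the largest $h\le H$ with $h2^{-h}\ge d$. It exists because $d\le1/2$. The number of heads with demand at least $d$ is at most
$$\sum_{h\le\bar h}h^22^h\le2\bar h^22^{\bar h}\le2\bar h^3/d .$$
If any other candidate has demand at least $d$, then $\bar h=H$. The number of such candidates is at most $\sum_{k:2^k\le1/d}5H^32^k\le10\bar h^3/d$. In total, at most $12\bar h^3/d$ candidates have demand at least $d$.

For $h\le\lceil\bar h/2\rceil$, we have $d\le\bar h2^{-\bar h}\le2\cdot2^{-h}$. An employer of such a class offers $\lfloor576\cdot2^{-h}/d\rfloor\ge288\cdot2^{-h}/d$ suitable slots. The total number of suitable slots is therefore at least
$$\frac{288}d\sum_{h\le\lceil\bar h/2\rceil}h^2\ge\frac{288}d\cdot\frac{\bar h^3}{24}=\frac{12\bar h^3}d .$$
This proves the claim.

Apply the claim to both regions. Make each candidate a visitor, with preference $1$, of the employer that offers her slot, and call that employer her *host*. Her host and home lie in different regions. Each employer orders its visitors by slot number.

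*The trap.* In $\mathbf P$, every candidate sees her home first and her host last. At an employer of class $h$, the first local has probability $\eta=h/H$, and the locals have load at least $4/\eta^2$. For large $n$, the visitors have load at most $N/n\le1/(12H^2)\le\eta^2/12$. Lemma 3 and (T) show that $\mathbf P$ is a trap.

*Utilities.* Suppose $c$ is the $i$-th visitor of her host, which has weight $w$. Put $y_c=w/i$. Since $i$ is at most her slot number and at most $N$, we have $y_c\ge d_c/576$ and $y_c\ge w/N$. Hence
$$0<U_c(\mathbf P)\le\frac{d_c}H+\frac wn\le y_c\Big(\frac{576}H+\frac Nn\Big)=O\Big(\frac{y_c}{\log n}\Big).$$
Under the naive policy, with any tie-breaking, she sees her host in one of the first two positions. If she applies, her rank there is at most $i$. Thus $U_c(\mathbf P^{naive})\ge y_c/2$, which proves the theorem. □
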